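# Optimal Online Algorithms for Peak-Minimizing EV Charging with a Lossless Rate-Limited Battery under Multi-Stage Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study an aggregator that charges electric vehicles (EVs) by their deadlines, serves a background load and operates a battery, in order to minimize its peak purchase from the grid. Demands and forecasts are revealed over time. Zhao, Lin and Chen determined the optimal competitive ratio without the battery, and left storage as an open problem. We solve this problem for one lossless battery with arbitrary capacity and arbitrary charging and discharging limits. As in their model, EVs have no individual rate limits, surplus energy may be discarded, and the offline peak is positive. We give an exact formula for the optimal ratio, describe all algorithms that attain it, and robustify any given algorithm by two clipping steps. The worst case is a *comb* of demand traces that fork from one another, and the best single-trace bound can be too small by an unbounded factor. For polyhedral uncertainty sets, the ratio and the optimal decisions are computable in polynomial time if the battery can be filled in one slot. If the charging limit is any fixed smaller rational fraction of the capacity, computing the ratio is NP-hard. Nevertheless, we come within any fixed $\epsilon$ of the optimal ratio in polynomial time when the capacity is at most a constant multiple of the smallest possible offline peak.**

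## I. Introduction

Large electricity customers pay for their highest rate of consumption as well as for their total energy. On-site renewable generation makes this peak hard to predict. A campus or a parking facility has two main ways to control it: postponing EV charging, and moving energy between time-slots with a battery. Our goal is to find the best worst-case guarantee that can be obtained by using the two together.

The main difficulty is that the two resources compete. Without a battery, the aggregator only decides how much energy to buy, because the earliest-deadline-first (EDF) rule always spends it correctly. With a battery, it must also decide whether a unit of energy should be stored or given to a waiting vehicle. A stored unit may not come out fast enough to meet the vehicle's deadline. A unit given to the vehicle may not be replaced fast enough for a later surge. Which choice is right depends on the future.

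Existing optimal guarantees treat the two resources separately. For deferrable demand without forecasts, the optimal competitive ratio is $e$ [4]. Zhao, Lin and Chen incorporated reservations [2] and then multi-stage interval forecasts [1]. The main result of [1] expresses the optimal ratio as a maximum over one trace and one time interval, and identifies the algorithms that attain it. Storage is the first open direction listed there. On the storage side, Bar-Noy, Johnson and Liu [3] gave competitive algorithms for non-deferrable demand. Mo, Lin, Chen and Qin [5] computed the optimal ratio in polynomial time for a battery that is never recharged, with non-deferrable demand and the same demand bounds in every slot (see also [6]). The recent work [7] combines a peak charge with uncertain prices, for a single known demand.

A related literature studies when rate-limited resources can be dispatched causally. It includes safe-dispatch sets for generators and storage [8], [9], which also compare different continuations of one history, and the price of causality [10]. To our knowledge, no earlier work determines the optimal ratio when uncertain deadline demand shares a rechargeable battery.

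We make three contributions, all for a single lossless battery added to the model of [1].

First, on the side of *methodology*, we determine the optimal ratio over all deterministic and randomized algorithms, for every compact uncertainty set with positive offline peak (Theorem 4). At zero capacity, our formula reduces to that of [1]. In general it needs an adversary that follows one threat for a while, withdraws it, and moves to the next. Single-trace bounds, as used in [1] and [5], never exceed $T(T+1)/2$ on $T$ slots, whereas the true ratio is unbounded already for $T=6$.

Second, on the side of *algorithms*, we characterize exactly the purchases and battery levels that are compatible with a given ratio (Theorem 9). This extends the robustification procedure of [1] to storage.

Third, we study *computation* for polyhedral uncertainty sets. The problem is polynomial when the charging limit equals the capacity (Theorem 10), and NP-hard at every fixed smaller rational fraction (Theorem 12). We also give an approximation scheme, which is polynomial when the ratio of capacity to smallest offline peak is bounded (Theorem 11).

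Section II describes the model. Section III derives the lower bound, and Section IV matches it. Section V treats computation, and Section VI concludes.

## II. System Model

### A. Model for Demand, Prediction and Storage

There are $T$ slots. Let $a_{i,j}\ge0$ be the EV demand that arrives in slot $i$ and is due by the end of slot $j\ge i$. It can be served at any rate. Let $b_t\in\mathbb R$ be the background load minus the renewable supply in slot $t$.

A *trace* $Z$ is a vector listing all demands and all forecasts issued during the horizon. It belongs to a known nonempty compact set $\mathcal Z$. We write $Z_t$ for the coordinates revealed by slot $t$. These include $Z_{t-1}$, $b_t$ and $a_{t,t},\dots,a_{t,T}$. The vector $Z_0$ is empty, and $Z_T=Z$. The 2-level increasing precision model of [1] is a special case in which $\mathcal Z$ is a polytope, and so are its versions with more forecast stages.

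The battery has capacity $C\ge0$, initial level $s_0\in[0,C]$, charging limit $c$ and discharging limit $d$, where without loss of generality $c,d\in[0,C]$. Its level $s_t$ at the end of slot $t$ satisfies

$$0\le s_t\le C,\qquad -d\le s_t-s_{t-1}\le c. \tag{1}$$

If the aggregator buys $E_t\ge0$, the energy left for the EVs is

$$y_t=E_t-b_t-(s_t-s_{t-1}). \tag{2}$$

Unused energy is discarded. A schedule is *feasible* if (1) holds, every $y_t$ is nonnegative, and all deadlines are met.

### B. Objective

Let $E^*_{\rm off}(Z)$ be the least peak $\max_tE_t$ of a feasible schedule for $Z$. An online algorithm chooses $E_t$ and $s_t$ as functions of $Z_t$. It is *$\eta$-competitive* if, on every $Z\in\mathcal Z$, it is feasible and has peak at most $\eta E^*_{\rm off}(Z)$. A randomized algorithm must be feasible almost surely on each trace, and is charged its expected peak.

Following [1], define the peak estimate

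$$v_t(Z)=\min\{E^*_{\rm off}(Z'):Z'\in\mathcal Z,\ Z'_t=Z_t\}. \tag{3}$$

The minimum exists because, by Lemma 1 below, $E^*_{\rm off}$ is the value of a linear program and is continuous in $Z$. We have $v_0\le v_1\le\dots\le v_T$. We assume throughout that $v_0>0$.

### C. A Motivating Example

Let $T=6$, $C=s_0=3$, $c=d=1$ and $\epsilon>0$. The only EV demand is $a_{2,3}=2$, and

$$b_1=1+\epsilon,\quad b_2=\epsilon,\quad b_3\in[\epsilon-3,\epsilon],\quad b_4,b_5,b_6\in[\epsilon,1+\epsilon].$$

Slot 1 forces a peak of at least $\epsilon$. Two traces have offline peak exactly $\epsilon$.

- The *calm* trace has $b_3=\dots=b_6=\epsilon$. It is served with battery levels $(2,1,0,0,0,0)$.
- The *windy* trace has $b_3=\epsilon-3$ and $b_4=b_5=b_6=1+\epsilon$. It is served with levels $(2,2,3,2,1,0)$.

An $\eta$-competitive algorithm chooses the same $s_2$ on both. Put $\Delta=(\eta-1)\epsilon$. On the calm trace, slots 1–3 need $3+3\epsilon$ units, and the battery supplies at most $(3-s_2)+1$. Hence $s_2\le1+3\Delta$. On the windy trace, slots 4–6 need $3+3\epsilon$ units, and the battery supplies at most $s_2+1$. Hence $s_2\ge2-3\Delta$. Together,

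$$\eta\ge1+\frac1{6\epsilon}.$$

In contrast, Proposition 5 shows that no single trace certifies a ratio above 21.

### D. Summary of Notations

| Symbol | Meaning |
|---|---|
| $Z,\ Z_t$ | A trace, and its part revealed by slot $t$ |
| $C,\ c,\ d$ | Capacity, charging limit, discharging limit |
| $E_t,\ s_t,\ y_t$ | Purchase, battery level, energy for EVs |
| $v_t$ | Smallest offline peak consistent with $Z_t$ |
| $L,\ V,\ B,\ X$ | Load, weight, allowance and excess of a comb (Section III-A) |

## III. Fundamental Limit of the Competitive Ratio

We begin with two known facts. The net demand confined to the interval $[i,j]$ is

$$D_{i,j}(Z)=\sum_{t=i}^j\Big(b_t+\sum_{\tau=t}^ja_{t,\tau}\Big).$$

**Lemma 1** ([1, Lemma 1]). *Given purchases $E_t$ and levels satisfying (1), all demand can be served if and only if*

$$D_{i,j}(Z)+s_j-s_{i-1}\le\sum_{t=i}^jE_t\quad\text{for all }i\le j. \tag{4}$$

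*In that case EDF serves it.*

This is the cited lemma with $b_t+s_t-s_{t-1}$ as the non-deferrable demand. From now on, all algorithms allocate $y_t$ by EDF.

**Lemma 2.** *For $\eta\ge0$, a feasible deterministic algorithm is $\eta$-competitive if and only if $E_t\le\eta v_t(Z)$ for all $t$ and $Z$. If a randomized algorithm is $\eta$-competitive, so is some deterministic algorithm.*

*Proof:* The arguments are those of [1, Lemma 3] and [5, Proposition 4.1]. See Appendix A. ∎

### A. Lower Bound

A *block* $(i,j,Z)$ is an interval $[i,j]$ of slots together with a trace $Z\in\mathcal Z$. A *comb* $\Gamma$ consists of $k\ge1$ blocks $(i_q,j_q,Z^q)$ and of *fork times* $m_1,\dots,m_{k-1}$ such that

$$i_q\le m_q\le j_q,\qquad m_q<i_{q+1},\qquad Z^{q+1}_{m_q}=Z^q_{m_q}.$$

Thus the adversary threatens $Z^q$ until slot $m_q$ and then switches to $Z^{q+1}$. Blocks may overlap in time, and $k\le T$. The indices $i_q,j_q,m_q$ form the *skeleton* of the comb. The $q$-th *link cost* is

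$$\lambda_q=d\,(j_q-m_q)+c\,(i_{q+1}-1-m_q).$$

Its first term is what the battery could release in the withdrawn part of block $q$. Its second term is what the battery could regain before the next block starts.

Define the *load*, *weight* and *allowance* of $\Gamma$ by

$$L(\Gamma)=\sum_{q=1}^kD_{i_q,j_q}(Z^q)-\sum_{q=1}^{k-1}\lambda_q,\qquad V(\Gamma)=\sum_{q=1}^k\sum_{t=i_q}^{j_q}v_t(Z^q),$$

$$B(\Gamma)=\begin{cases}\min\{C,\ s_0+c(i_1-1),\ d(j_1-i_1+1)\},&k=1,\\ \min\{C,\ s_0+c(i_1-1)\},&k\ge2.\end{cases}$$

For a given $\eta$, the *excess* of $\Gamma$ is $X(\Gamma)=L(\Gamma)-\eta V(\Gamma)$. We write $X_{i,j}(Z)$ for the excess of a single block, and set $X_{j+1,j}=0$. If a link of cost $\lambda$ splits $\Gamma$ into a prefix $\Gamma'$ and a suffix $\Gamma''$, then

$$X(\Gamma)=X(\Gamma')-\lambda+X(\Gamma''),\qquad B(\Gamma')\le B(\Gamma). \tag{5}$$

**Lemma 3.** *For every deterministic $\eta$-competitive algorithm and every comb,*

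$$X(\Gamma)\le X_{i_1,j_1}(Z^1)+s_{j_1}(Z^1)\le s_{i_1-1}(Z^1).$$

*Moreover, $X(\Gamma)\le B(\Gamma)$.*

*Proof:* Lemmas 1 and 2 give, for each block,

$$s_{i_q-1}(Z^q)\ge X_{i_q,j_q}(Z^q)+s_{j_q}(Z^q).$$

The algorithm is online, so $s_{m_q}(Z^q)=s_{m_q}(Z^{q+1})$. Then (1) gives

$$s_{j_q}(Z^q)\ge s_{m_q}(Z^{q+1})-d(j_q-m_q)\ge s_{i_{q+1}-1}(Z^{q+1})-\lambda_q.$$

Chaining these inequalities and using $s_{j_k}(Z^k)\ge0$ proves the first claim. For the second, note that $s_{i_1-1}\le\min\{C,s_0+c(i_1-1)\}$. If $k=1$, we also have $X(\Gamma)\le s_{i_1-1}-s_{j_1}\le d(j_1-i_1+1)$. ∎

Our main theorem states that combs are the only obstruction.

**Theorem 4.** *The optimal competitive ratio over all deterministic and randomized online algorithms is*

$$\eta^*=\sup_{\Gamma}\frac{L(\Gamma)-B(\Gamma)}{V(\Gamma)}, \tag{6}$$

*and a deterministic algorithm attains it.*

The supremum is finite because $L$ is bounded and $V\ge v_0$. The lower bound follows from Lemmas 2 and 3. Achievability is proved in Theorem 9.

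If $C=0$, all link costs and allowances vanish. The ratio of a comb is then a weighted average of the ratios of its blocks, and (6) becomes the formula of [1].

*Remark 1:* With $E_t=\eta v_t$, conditions (1) and (4) are difference constraints on the tree of histories. We were guided by the classical negative-cycle criterion for such systems [11, Section 24.4], although our proofs do not use it.

Call a comb *plain* if all its traces are equal. Let $\eta^{\rm pl}$ be the larger of 1 and the supremum in (6) over plain combs.

**Proposition 5.** *(a) Every trace $Z$, if known in advance, can be served with $E_t\le\eta^{\rm pl}v_t(Z)$ for all $t$. (b) We have $\eta^{\rm pl}\le T(T+1)/2$. (c) If $c=C$ or $d=C$, then $\eta^{\rm pl}=\eta^*$.*

*Proof:* See Appendix B. ∎

By (a), checking the caps of Lemma 2 on one trace at a time cannot prove more than $\eta^{\rm pl}$. By (b) and Section II-C, $\eta^*/\eta^{\rm pl}$ is unbounded. By (c), this gap requires both rate limits.

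### B. Convexification of Problem (6)

In all statements about computation, the data are rational and $\mathcal Z$ is a polytope given by linear inequalities.

**Lemma 6.** *Fix a skeleton. Each of the following can be obtained from one linear program (LP) of polynomial size:*

*(a) the larger of 1 and the supremum in (6) over combs with this skeleton;*

*(b) for $\eta\ge0$, the supremum of $X(\Gamma)$ over these combs, with $Z^1_t$ prescribed for some $t$.*

*Proof:* See Appendix C, which adapts the convexification in [1]. ∎

## IV. Algorithm Design and Robustification

In this section we fix $\eta\ge\max\{\eta^*,0\}$, so that

$$X(\Gamma)\le B(\Gamma)\quad\text{for every comb }\Gamma. \tag{7}$$

### A. Online Algorithms with the Optimal Competitive Ratio

Let $Z$ be the actual trace. A trace $Z'$ *continues* $Z_t$ if $Z'_t=Z_t$, and a comb continues $Z_t$ if its first trace does. For $0\le t\le T$ and $t<j\le T$, define

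$$\begin{aligned}
\alpha_{t,j}&=\sup_{Z'}X_{t+1,j}(Z')-d(j-t),\\
\beta_{t,j}&=\sup\{X(\Gamma):i_1=t+1,\ j_1=j\},\\
\sigma_t&=\max\big\{0,\ \sup\{X(\Gamma)-c(i_1-1-t):i_1>t\}\big\}.
\end{aligned} \tag{8}$$

All suprema range over continuations of $Z_t$, so these numbers are known in slot $t$. We set $\alpha_{t,t}=0$. An empty supremum or maximum is $-\infty$. The number $\sigma_t$ is the reserve that the battery must keep even if no EV is waiting. We have

$$\alpha_{t,j}\le0,\qquad\beta_{t,j}\le\sigma_t\le C,\qquad\sigma_0\le s_0,\qquad\sigma_t\le\sigma_{t-1}+c. \tag{9}$$

The first three statements follow from (7) and (8). The last holds because every comb counted in $\sigma_t$ is also counted in $\sigma_{t-1}$.

Let $r_{t,j}$ be the unserved EV demand due by slot $j$, measured after the arrivals of slot $t$ and before its service. Put

$$\begin{aligned}
&\underline y_t=\max_{j\ge t}(r_{t,j}+\alpha_{t,j}),\qquad G_t=\max_{j>t}(r_{t,j}+\beta_{t,j}),\\
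&\underline s_t=\max\{\sigma_t,\ s_{t-1}-d\},\\
&\overline s_t(E)=\min\{C,\ s_{t-1}+c,\ s_{t-1}+E-b_t-\underline y_t\},\\
&\underline E_t=\max\big\{0,\ b_t-s_{t-1}+\max\{\underline y_t+\underline s_t,\ G_t\}\big\}.
\end{aligned}$$

**Lemma 7.** *Every deterministic $\eta$-competitive algorithm satisfies, in every slot,*

$$\underline E_t\le E_t\le\eta v_t,\qquad\underline s_t\le s_t\le\overline s_t(E_t). \tag{10}$$

*Proof:* Let $Z'$ continue $Z_t$, and let $j\ge t$. The demand $r_{t,j}$ and all later arrivals due by $j$ must be served in $[t,j]$. Summing (2) over slots $t+1,\dots,j$ and using Lemma 2, we obtain

$$r_{t,j}+X_{t+1,j}(Z')+s_j(Z')\le y_t+s_t.$$

Since $s_j(Z')\ge s_t-d(j-t)$, this gives $y_t\ge\underline y_t$. Combined with Lemma 3 for combs with first block $(t+1,j,Z')$, it gives $y_t+s_t\ge G_t$.

For a comb counted in $\sigma_t$, Lemma 3 gives $X(\Gamma)\le s_{i_1-1}(Z^1)\le s_t+c(i_1-1-t)$. Hence $s_t\ge\sigma_t$. These three bounds, with (1), (2) and Lemma 2, yield (10). ∎

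> **Algorithm 1: A Class of $\eta$-Competitive Algorithms.** In slot $t$:
> 1. Choose any $E_t\in[\underline E_t,\eta v_t]$.
> 2. Choose any $s_t\in[\underline s_t,\overline s_t(E_t)]$.
> 3. Allocate $y_t$ to the EVs by EDF.

The key step is to show that these choices never lead to an empty interval.

**Lemma 8.** *If (10) holds in all slots before $t$, then $\underline E_t\le\eta v_t$, and $\underline s_t\le\overline s_t(E)$ for every $E\ge\underline E_t$.*

*Proof:* For $j\ge t$, let $\rho_j$ be the demand due by $j$ that is left over from slots before $t$. We claim that

$$\sigma_{t-1}\le s_{t-1},\qquad\rho_j+\alpha_{t-1,j}\le0,\qquad\rho_j+\beta_{t-1,j}\le s_{t-1}. \tag{11}$$

The first inequality follows from (10), or from (9) if $t=1$. If $\rho_j=0$, the other two follow from the first and (9). Otherwise $t>1$, and EDF gives $\rho_j=r_{t-1,j}-y_{t-1}$. They then hold because (10) implies $y_{t-1}\ge\underline y_{t-1}$ and $y_{t-1}+s_{t-1}\ge G_{t-1}$.

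Put $p=\eta v_t-b_t$. For every $Z'$ continuing $Z_t$ and every $j\ge t$,

$$r_{t,j}+X_{t+1,j}(Z')=p+\rho_j+X_{t,j}(Z'). \tag{12}$$

We use this identity three times.

(i) By (8), $X_{t,j}(Z')-d(j-t+1)\le\alpha_{t-1,j}$. With (11) and (12), this gives $\underline y_t-d\le p$.

(ii) Take any comb counted in $\sigma_t$. Place the block $(t,j,Z')$ in front of it, with fork time $t$. The result is a comb counted in $\beta_{t-1,j}$, and so is this block alone. Therefore

$$X_{t,j}(Z')-d(j-t)+\sigma_t\le\beta_{t-1,j}.$$

With (11) and (12), this gives $\underline y_t+\sigma_t\le p+s_{t-1}$.

(iii) Take any comb $\Gamma$ counted in $\beta_{t,j}$, and extend its first block to start at $t$. The result is counted in $\beta_{t-1,j}$. By (12), $r_{t,j}+X(\Gamma)\le p+\rho_j+\beta_{t-1,j}$. With (11), this gives $G_t\le p+s_{t-1}$.

Statements (i)–(iii) and $\eta v_t\ge0$ say exactly that $\underline E_t\le\eta v_t$.

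Finally, (9) and (11) give $\underline s_t\le\min\{C,s_{t-1}+c\}$. The inequality $\underline s_t\le s_{t-1}+E-b_t-\underline y_t$ follows from $E\ge\underline E_t$. ∎

**Theorem 9.** *We have $\eta^*\ge1$. For every $\eta\ge\eta^*$, Algorithm 1 is well defined, and its instances are exactly the deterministic $\eta$-competitive algorithms.*

*Proof:* Let $\eta\ge\max\{\eta^*,0\}$. By Lemma 8, Algorithm 1 is well defined. Its levels satisfy (1). Also $y_t\ge\underline y_t\ge r_{t,t}\ge0$, so no deadline is missed. It is $\eta$-competitive by Lemma 2, and Lemma 7 gives the converse. Since $v_0>0$, no algorithm has a ratio below 1. Hence $\max\{\eta^*,0\}\ge1$. ∎

This completes the proof of Theorem 4.

### B. Algorithm Robustification

Suppose that a heuristic, such as receding horizon control, proposes $(\hat E_t,\hat s_t)$. We apply the clipping idea of [1] twice.

> **Algorithm 2: Robustification.** In slot $t$:
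> 1. Let $E_t$ be the point of $[\underline E_t,\eta v_t]$ nearest to $\hat E_t$.
> 2. Let $s_t$ be the point of $[\underline s_t,\overline s_t(E_t)]$ nearest to $\hat s_t$.

By Theorem 9, the result is $\eta$-competitive, even if the proposals are infeasible. By Lemma 7, a proposal is changed only when no $\eta$-competitive algorithm could accept it in the current state.

### C. Accommodating Conversion Losses

Our exact results need a lossless battery, but they give bounds for a lossy one. Suppose that raising the level by one unit draws $1/\mu$ units, where $0<\mu\le1$. Put $\gamma=(1/\mu-1)c/v_0$.

Every lossy schedule is feasible without losses. Every lossless schedule becomes feasible with losses after adding $\gamma v_0$ to each purchase. Hence the lossy offline peak lies between $E^*_{\rm off}$ and $(1+\gamma)E^*_{\rm off}$, and the optimal lossy ratio lies in $[\eta^*/(1+\gamma),\ \eta^*+\gamma]$. Algorithm 2 with $\eta=\eta^*$ and the added purchase guarantees the upper end.

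## V. Computational Complexity

By Lemma 6, the only obstacle to efficient computation is the number of skeletons.

### A. Batteries That Can Be Filled in One Slot

**Theorem 10.** *If $c=C$, then for every discharging limit $d$,*

$$\eta^*=\max\Bigg\{1,\ \max_{i\le j}\ \sup_{Z\in\mathcal Z}\frac{D_{i,j}(Z)-\min\{C,\ s_0+c(i-1),\ d(j-i+1)\}}{\sum_{t=i}^jv_t(Z)}\Bigg\}. \tag{13}$$

*For polyhedral $\mathcal Z$, computing $\eta^*$ takes $O(T^2)$ LPs, and so does each slot of Algorithms 1 and 2 with $\eta=\eta^*$.*

*Proof:* See Appendix D. ∎

### B. An Approximation Scheme for Arbitrary Rate Limits

For an integer $\ell\ge1$, call a comb *$\ell$-short* if every link costs less than $C$, and the blocks after the first have total length less than $\ell$. Let $\eta_\ell$ be the larger of 1 and the supremum in (6) over $\ell$-short combs. Let $g=\min\{T,\lceil C/c\rceil\}$, with $g=T$ if $c=0$.

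**Theorem 11.** *For every $\ell\ge1$,*

$$\eta_\ell\le\eta^*\le\eta_\ell+\frac{C}{\ell v_0}.$$

*For polyhedral $\mathcal Z$, computing $\eta_\ell$ takes $O(T^3(4g)^\ell)$ LPs. So does each slot of Algorithms 1 and 2 with $\eta=\eta_\ell+C/(\ell v_0)$.*

*Proof:* The left inequality follows from $\eta^*\ge1$. Let $\eta=\eta_\ell+C/(\ell v_0)$. Every $\ell$-short comb $\Gamma''$ satisfies

$$X(\Gamma'')\le B(\Gamma'')-\frac{C\,V(\Gamma'')}{\ell v_0}. \tag{14}$$

Suppose that $\Gamma$ is not $\ell$-short. Let $\Gamma''$ be its longest $\ell$-short suffix, which exists because single blocks are $\ell$-short. Let $\lambda$ be the cost of the link before it. By maximality, either $\lambda\ge C$, or the blocks of $\Gamma''$ have total length at least $\ell$. In the first case, (14) gives $X(\Gamma'')\le C\le\lambda$. In the second, $V(\Gamma'')\ge\ell v_0$, so $X(\Gamma'')\le0\le\lambda$. By (5), deleting $\Gamma''$ does not decrease the excess.

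Repeating this step, every comb $\Gamma$ has an $\ell$-short prefix $\Gamma'$ with

$$X(\Gamma)\le X(\Gamma')\le B(\Gamma')\le B(\Gamma).$$

Thus $\eta^*\le\eta$. The prefix has the same first block, so the suprema in (8) can be restricted to $\ell$-short combs without changing their values.

It remains to count skeletons. The first block and its fork time have at most $T^3$ choices. Suppose that the other blocks have total length $n<\ell$. Their lengths have at most $2^n$ choices, and the positions of the forks within them have at most $2^n$ choices. The gaps $i_{q+1}-1-m_q$ have at most $g^n$ choices, because each link costs less than $C$. Summing over $n$ gives at most $T^3(4g)^\ell$ skeletons. Lemma 6 completes the proof. ∎

Taking $\ell=\max\{1,\lceil C/(\epsilon v_0)\rceil\}$ gives an $(\eta^*+\epsilon)$-competitive algorithm. It runs in polynomial time for fixed $\epsilon$ and bounded $C/v_0$. If $C/c$ is also bounded, it solves $2^{O(1/\epsilon)}T^3$ LPs per slot.

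### C. Hardness of Exact Computation

**Theorem 12.** *Fix a rational $\theta\in[0,1)$. For polyhedral $\mathcal Z$ and $c=\theta C$, deciding whether $\eta^*$ exceeds a given rational number is NP-complete. Hardness holds with no EVs, nonnegative demands, day-ahead intervals only, and $C=v_0$. If $\theta>0$, it also holds with $d=C$.*

*Proof:* See Appendix E. ∎

Thus exact computation is hard even where Theorem 11 is polynomial. The case $\theta=0$ also shows that, unless P = NP, the polynomial-time computation of the ratio in [5] does not extend to slot-dependent demand bounds.

## VI. Conclusion

We have determined the optimal competitive ratio for peak-minimizing EV charging with one lossless, rate-limited battery, together with all algorithms that attain it. The charging limit alone makes exact computation hard. The two rate limits together make branching adversaries necessary.

Several questions remain. We do not know whether an efficient approximation scheme exists when $C/v_0$ is unbounded. For lossy batteries we have only the bounds of Section IV-C. The average-case performance of Algorithm 2 remains to be evaluated on real traces.

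## Appendix

### A. Proof of Lemma 2

Let $Z'$ attain (3). An $\eta$-competitive algorithm has $E_t(Z)=E_t(Z')\le\eta E^*_{\rm off}(Z')=\eta v_t(Z)$. The converse follows from $v_t(Z)\le E^*_{\rm off}(Z)$.

Given a randomized algorithm, replace $E_t$ and $s_t$ by their expectations. These depend only on $Z_t$ and satisfy the linear conditions (1) and (4). Moreover, $\max_t\mathbb E[E_t]\le\mathbb E[\max_tE_t]$. ∎

### B. Proof of Proposition 5

Let $\eta=\eta^{\rm pl}$. Then $\eta\le\eta^*$, and (7) holds for plain combs.

(a) Lemma 8 and the feasibility argument in Theorem 9 use only three facts about the caps $\eta v_t$: they are nonnegative, they are determined by $Z_t$, and they satisfy (7). Apply those arguments to the set $\{Z\}$, keeping the original caps $\eta v_t(Z)$.

(b) Let $\Gamma$ be plain with trace $Z$. Let $j=\max_qj_q$, and let $Z'$ attain $v_j(Z)$. Replacing $Z$ by $Z'$ does not change $L(\Gamma)$. Apply the proof of Lemma 3 to an optimal offline schedule for $Z'$, whose purchases are at most $v_j(Z)$. This gives

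$$L(\Gamma)-B(\Gamma)\le v_j(Z)\sum_q(j_q-i_q+1).$$

Since $i_q\ge q$, the sum is at most $T(T+1)/2$. Finally, $V(\Gamma)\ge v_j(Z)$.

(c) For $c=C$, use Theorem 10. Now let $d=C$. If a comb has $m_q=j_q$ at every link, then replacing all its traces by the last one changes neither $L$ nor $V$. Such a comb therefore satisfies (7).

In any other comb, take the last link with $m_q<j_q$. The suffix after it has excess at most $C=d\le\lambda_q$. Delete this suffix and use (5). Induction on the number of blocks proves (7) for all combs, so $\eta^*\le\eta$. ∎

### C. Proof of Lemma 6

Use variables $Z^q\in\mathcal Z$, subject to the fork equalities. For each $q$ and each $t\in[i_q,j_q]$, add a trace $Z^{q,t}\in\mathcal Z$ with $Z^{q,t}_t=Z^q_t$, a number $u_{q,t}\ge0$, and a battery trajectory. Require this trajectory to satisfy (1) and (4) for $Z^{q,t}$, with all purchases equal to $u_{q,t}$.

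These are polynomially many linear constraints. They force $u_{q,t}\ge v_t(Z^q)\ge v_0$, and allow $u_{q,t}=v_t(Z^q)$ for all $(q,t)$ at once.

For (b), add the prescribed history and maximize $L-\eta\sum u_{q,t}$. For (a), maximize $(L-B)/\sum u_{q,t}$. Only points with a positive numerator matter, and there the smallest denominator is best. The Charnes–Cooper transformation [12] turns this linear-fractional program, whose denominator is positive, into an LP. ∎

### D. Proof of Theorem 10

Let $\eta$ be the right side of (13). Then $\eta\le\eta^*$, and every block satisfies $X\le B$.

We claim that every comb $\Gamma$ admits a block $(i_1,j,Z)$ with

$$j\ge j_1,\qquad Z_{i_1-1}=Z^1_{i_1-1},\qquad X_{i_1,j}(Z)\ge X(\Gamma).$$

This is trivial for $k=1$. By induction we may replace blocks $2,\dots,k$ by a single block, which preserves the first fork because $m_1\le i_2-1$. So assume $k=2$, and write $m=m_1$.

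*Case 1: $i_2>m+1$.* The link costs at least $c=C\ge X_{i_2,j_2}(Z^2)$. Keep only the first block.

*Case 2: $i_2=m+1$ and $j_2\le j_1$.* Here $X_{i_2,j_2}(Z^2)\le d(j_2-m)\le\lambda_1$. Again keep only the first block.

*Case 3: $i_2=m+1$ and $j_2>j_1$.* For $j\ge m$, the difference

$$X_{i_1,j}(Z)-X_{m+1,j}(Z)=\sum_{t=i_1}^m\Big(b_t+\sum_{\tau=t}^ja_{t,\tau}-\eta v_t(Z)\Big)$$

depends on $Z$ only through $Z_m$, and is nondecreasing in $j$. Also $X_{m+1,j_1}(Z^1)\le d(j_1-m)=\lambda_1$. Hence

$$X(\Gamma)\le X_{i_1,j_1}(Z^1)-X_{m+1,j_1}(Z^1)+X_{m+1,j_2}(Z^2)\le X_{i_1,j_2}(Z^2).$$

This proves the claim. It implies (7), so $\eta^*\le\eta$. It also shows that $\sigma_t$ can be computed from single blocks. The same holds for $G_t$, because $r_{t,j}$ is nondecreasing in $j$. Lemma 6 now gives the stated numbers of LPs. ∎

### E. Proof of Theorem 12

By Theorem 4 and Lemma 6, a skeleton is a certificate, so the problem is in NP.

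We reduce from the NP-complete problem Subset Sum [13]. Given positive integers $w_1,\dots,w_n$ and $K\le W=\sum_kw_k$, it asks whether some subset of the $w_k$ sums to $K$.

*1) Construction.* Set

$$M=\Big\lceil\frac{6n}{1-\theta}\Big\rceil,\quad N=M+n,\quad\Delta=NW,\quad h=4N\Delta,\quad Q=n\Delta+K-\frac W2,$$

$$C=s_0=Nh+Q,\qquad c=\theta C,\qquad d=c+h,\qquad\eta=1+\frac\Delta C,$$

$$\bar\delta=\frac{(N+1)\Delta-K/2+1/4}{N+1-\eta},\qquad H=Q+(N+1)\bar\delta.$$

Then $Q>0$, $1<\eta<2$, and $C-c\ge6nh$, so $d\le C$. Since

$$\bar\delta-\Delta=\frac{\eta\Delta-K/2+1/4}{N+1-\eta},$$

we have $\Delta+W/2\le\bar\delta\le2\Delta$. It follows that $H\le h$.

There are $T=2n+M+1$ slots and no EVs. The demands are as follows.

- For $k\le n$, slot $2k-1$ has demand $C+c+h$.
- For $k\le n$, slot $2k$ has demand $C-c+\Delta+\xi_k$, where $\xi_k=x_k-w_k/2$ and $x_k\in[0,w_k]$.
- Each of the next $M$ slots has demand $C+h$.
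- Slot $T$ has demand $C+z$, where $z\in[0,H]$.

All demands are nonnegative, each is revealed in its own slot, and the instance has polynomial size. Let $\mathcal A$ be the set of the $N$ slots with fixed demand.

*2) Feasibility under given caps.* Suppose that $E_t$ is capped at $C+u_t$, where $0\le u_t\le h$. Consider the online rule that buys the cap and sets

$$s_t=\min\big\{C,\ s_{t-1}+\min\{c,\ C+u_t-b_t\}\big\}.$$

It respects both rate limits, because $b_t\le C+d$. By induction, its levels dominate those of every feasible schedule under the same caps. So a trace can be served if and only if these levels stay nonnegative.

Slot $2k-1$ changes the level by $u_{2k-1}-c-h\le-c$. Slot $2k$ then changes it by $c-(\Delta+\xi_k-u_{2k})^+$, with no truncation at $C$. During the first $2n$ slots, the level is at least $C-c-2nh>0$. During the next $M$ slots it does not increase, and it ends at $-F$, where

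$$F=\sum_k(\Delta+\xi_k-u_{2k})^+-\sum_{t\in\mathcal A}u_t-Q.$$

Hence the trace can be served if and only if

$$F+(z-u_T)^+\le0. \tag{15}$$

*3) The peak estimates.* Slot 1 forces a peak of at least $b_1-d=C$. Write $v_t=C+\delta_t$. The offline peak is monotone in the demands, so $v_t$ is obtained by setting all unrevealed $x_k$ and $z$ to zero.

Let $S=\sum_kx_k$. For $z=0$ and constant $u_t=\delta\in[0,W]$, the left side of (15) equals $S-K-(N+n)\delta$. Therefore

$$\delta_t=\frac{(S_t-K)^+}{N+n}\qquad(t<T),$$

where $S_t$ is the sum of the $x_k$ revealed by slot $t$. In particular, $v_0=C$.

For constant $u_t=\bar\delta$, all the positive parts in $F$ vanish, and (15) holds because $z\le H$. For any constant $u_t=\delta$, (15) implies $z\le Q+(N+1)\delta$. Thus

$$\delta_T\le\bar\delta,\qquad z\le Q+(N+1)\delta_T,$$

and both are equalities when $z=H$.

*4) The online problem.* By Lemma 2, Theorem 4 and step 2, we have $\eta^*\le\eta$ if and only if (15) holds on every trace with $u_t=\Delta+\eta\delta_t$. These values lie in $[0,5\Delta]\subset[0,h]$.

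The last $M$ slots of $\mathcal A$ have $S_t=S$, and $M/(N+n)\ge3/4$. Hence

$$F\le\Phi(x)-N\Delta-Q,\qquad\text{where }\ \Phi(x)=\sum_k\Big(x_k-\frac{w_k}2\Big)^+-\frac34(S-K)^+,$$

with equality if $S\le K$. Step 3 also gives

$$z-u_T\le Q+(N+1-\eta)\bar\delta-\Delta=Q+N\Delta-\frac K2+\frac14,$$

with equality if $z=H$. The right side is positive. Consequently,

$$F+(z-u_T)^+\le\Phi(x)-\frac K2+\frac14, \tag{16}$$

with equality if $S\le K$ and $z=H$.

Suppose that a subset sums to $K$. Take $x_k=w_k$ on the subset, $x_k=0$ elsewhere, and $z=H$. Then $\Phi(x)=K/2$, and both sides of (16) equal $1/4$. So (15) fails and $\eta^*>\eta$.

Suppose that no subset sums to $K$. For any $x$, put $R=\sum_k\min\{x_k,w_k-x_k\}$. Rounding each $x_k$ to the nearer endpoint gives an integer sum that differs from $K$ and is within $R$ of $S$. Hence $|S-K|+R\ge1$, and

$$\Phi(x)=\frac{S-R}2-\frac34(S-K)^+\le\frac K2-\frac{|S-K|+R}4\le\frac K2-\frac14.$$

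By (16), condition (15) holds on every trace, so $\eta^*\le\eta$.

*5) The variant $d=C$.* Let $\theta>0$ and set $d=C$. Prepend one slot of demand $2C$, followed by $\lceil1/\theta\rceil$ slots of zero demand. The first slot forces a peak of at least $C$. Under any caps of at least $C$, the rule in step 2 serves the new slots and leaves the battery full. The rest of the proof is unchanged. ∎
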